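# A Dichotomy for the Propagation Depth of Local Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The propagation depth of $k$-consistency is the number of parallel rounds it needs to refute a constraint network. Berkholz showed that the worst case over binary networks with $n$ variables and domain size $d$ is $\Theta(n^{k-1}d^{k-1})$, and asked what happens on restricted classes. We prove a dichotomy for the classes given by a fixed finite constraint language.

If the language has bounded width, the depth is $O(n)$ for every $k$ that is at least 3 and at least the arity. For binary languages of bounded width it is at most $4nd+1$, which is optimal up to a factor depending on $k$. For every other language and every sufficiently large fixed $k$, there are networks with $n$ variables and $O(n)$ constraints whose depth is $\Omega((n/\log n)^{k-7})$. The trivial upper bound is $O(n^{k-1})$. The second case includes 3-colouring and linear equations over every prime field.

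## 1 Introduction

A constraint network asks for values of $n$ variables, taken from a domain of size $d$, that satisfy a list of constraints. The $k$-consistency test tries to refute a network by inspecting $k$ variables at a time. It rejects an assignment of fewer than $k$ variables if there is a further variable on which every extension violates a constraint or contains an assignment rejected earlier. The network is refuted once the empty assignment is rejected. All rejections available at a given moment can be carried out together. The parallel running time is therefore governed by the number of such rounds, the *propagation depth*.

Berkholz [6] proved that for every fixed $k\ge2$ the depth can be $\Omega(n^{k-1}d^{k-1})$, so that a constant fraction of all possible rejections must take place one after another. His networks use a constraint language designed for the given $k$. Usually, however, the language is prescribed in advance: colouring constraints, clauses, linear equations or order constraints. The paper ends by asking for the depth on restricted classes of structures.

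We study the standard restriction of a fixed finite language. Such a language has *bounded width* if, for some $k$, the test refutes all of its unsatisfiable networks. We show that this property separates two extreme behaviours (Theorem 1).

* With bounded width, the depth is linear in $n$, as soon as $k$ is at least 3 and at least the arity.
* Without bounded width, the depth for every sufficiently large $k$ is $n^{k-O(1)}$. The constant in the exponent is the same for all languages.

So no language has depth growing like $n^2$ or $n^{k/2}$ for all large $k$. Very long propagation occurs precisely for the languages that local consistency cannot solve.

On binary languages of bounded width we also determine the dependence on the domain size (Theorem 2). For every $k\ge3$ the worst case is $\Theta(nd)$, the same order as for arc consistency. In particular, path consistency still decides these networks if it is stopped after $4nd+1$ rounds.

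## 2 Preliminaries

Following Feder and Vardi [11], we view a network as a finite relational structure $\mathsf A$, the *instance*. Its language is a finite structure $\mathsf B$ of the same finite signature, the *template*. Solutions are homomorphisms $\mathsf A\to\mathsf B$. Throughout, $\mathsf A$ has $n$ elements, $\mathsf B$ has $d$ elements, and all relations have arity at most $r$. The template is *binary* if $r\le 2$.

### 2.1 The Existential Pebble Game

A *position* of the existential $k$-pebble game is a partial map from $\mathsf A$ to $\mathsf B$ defined on at most $k$ elements. In a round, Spoiler removes pebbles so that at most $k-1$ remain and names an element of $\mathsf A$. Duplicator then chooses its image. Spoiler wins when the position is not a partial homomorphism.

The *rank* $\operatorname{rk}(\eta)$ of a position $\eta$ is the least number of rounds in which Spoiler can force a win from $\eta$, or $\infty$ if he cannot. By [6, Lemma 2], the propagation depth is $\operatorname{depth}^k(\mathsf A,\mathsf B)=\operatorname{rk}(\emptyset)$. It is finite exactly if $k$-consistency refutes $\mathsf A$. Let $\operatorname{depth}^k_{\mathsf B}(n)$ be its largest finite value over instances with at most $n$ elements. Counting positions gives $\operatorname{depth}^k_{\mathsf B}(n)=O(n^{k-1})$.

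A *polymorphism* is a homomorphism $\mathsf B^m\to\mathsf B$. We use three standard facts.

1. Restricting a position does not decrease its rank.
2. If $|\eta|<k$ and $\operatorname{rk}(\eta)>t\ge1$, then $\eta$ extends to any further element with rank greater than $t-1$.
3. The positions with a given domain and rank greater than $t$ are closed under polymorphisms, because Duplicator can apply a polymorphism to her strategies.

Duplicator can also compose her answers with a homomorphism, so homomorphically equivalent templates give the same depth. We may therefore assume that $\mathsf B$ is a *core*, that is, all its endomorphisms are automorphisms.

### 2.2 Results and Related Work

**Theorem 1.** *Let $\mathsf B$ be a finite template.*

*(i) If $\mathsf B$ has bounded width and $k\ge\max(3,r)$, then every unsatisfiable instance satisfies*
$$\operatorname{depth}^k(\mathsf A,\mathsf B)\le nd(d+2r+3)+1 .$$

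*(ii) Otherwise there is a $k_0=k_0(\mathsf B)$ such that for every fixed $k\ge k_0$,*
$$\operatorname{depth}^k_{\mathsf B}(n)=\Omega\big((n/\log n)^{k-7}\big).$$
*More generally, fix $k_0\le k\le K\le 2k-8$. For all large $n$ there is an instance with at most $n$ elements and $O(n)$ tuples that $k$-consistency refutes and that satisfies $\operatorname{depth}^K(\mathsf A,\mathsf B)=\Omega((n/\log n)^{2k-K-7})$.*

**Theorem 2.** *Let $k\ge3$. If $\mathsf B$ is binary and has bounded width, then every unsatisfiable instance satisfies $\operatorname{depth}^k(\mathsf A,\mathsf B)\le4nd+1$.*

*Conversely, let $n\ge2(k+1)$ and $d\ge3(k+1)$. There are a binary template of bounded width with at most $d$ elements and an unsatisfiable instance with at most $n$ elements whose depth is at least $\lfloor\frac n{k+1}\rfloor\,(\lfloor\frac d{k+1}\rfloor-2)$.*

Earlier lower bounds concern particular templates. The depth of arc consistency is $\Theta(nd)$ [8]. Ladkin and Maddux [16] found a fixed template with quadratic depth for $k=3$, and the templates of [6] depend on $k$. For 3-CNF formulas, Berkholz [5] obtained the exponent $k-O(1)$ for resolution of bounded width, using quadratically many clauses.

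Parity constraints have been studied mainly for the Weisfeiler–Leman algorithm, beginning with [7]. Grohe, Lichter, Neuen and Schweitzer [12] obtained $\Omega(n^{k/2})$ rounds by compressing a cylindrical grid. De Rezende et al. [10] gave a version with exponent $k/(c+1)$ that tolerates about $c$ extra pebbles. Our construction takes from these papers the idea of moving a set of pebbles along a compressed cylinder. Two recent preprints [19, 23] represent large implicit parity systems so that the pebbles see only one implicit variable at a time, and [19] uses long wires to keep the pebbles local. Section 4 rests on the same two principles. We claim nothing about the Weisfeiler–Leman algorithm.

Reaching an arbitrary template imposes further requirements. The template dictates the prime. Each constraint costs new variables, so the system must be sparse. Finally, Spoiler needs a way to cope with the automorphisms of the template without spending many pebbles. The gadget reductions themselves are standard [1, 17].

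On the positive side, Barto [2] showed that the hierarchy of bounded width collapses, which yields quadratic depth. Kozik's consistency notions [14, 15], combined with repeated squaring, readily give $O(n\log n)$ for a fixed template. We remove the logarithm by amortization. The graph in Section 3.2 comes from the weak Prague instances of Barto and Kozik [4]. Yoshida [22] also finds domain reductions through strong components.

### 2.3 Consistent Networks and Linear Equations

The upper bounds use one external theorem. Consider a network with nonempty domains $D_x$, in which each constraint is a set of assignments of its scope. The network is *1-consistent* if every constraint projects onto $D_x$ for each $x$ in its scope.

A *step* from $x$ to $y\ne x$ is a constraint containing both variables. Its relation is the projection of that constraint to $(x,y)$. A *path* is a sequence of consecutive steps, and its relation is the composition of theirs. For a set $X$ of values, $X+\alpha$ denotes its image under the relation of the path $\alpha$.

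**Theorem 3 (Kozik [15]; see also [9]).** *Let $\mathsf B$ be a core of bounded width. Consider a 1-consistent network whose domains and constraints are invariant under the idempotent polymorphisms of $\mathsf B$. Suppose that for every $x$, every $a\in D_x$ and all closed paths $\alpha,\beta$ at $x$ there is a $j\ge0$ with $a\in\{a\}+(\alpha\beta)^j\alpha$. Then the network has a solution.*

The case in which $j=0$ always works is [14, Theorem 3.3].

For the lower bound we work with linear equations over $\mathbb F_p$. Let $\Sigma$ be a homogeneous system with a distinguished variable $v$. A *derivation of $v$ of width $s$* is a sequence of linear forms $0=F_0,F_1,\dots,F_m=v$ such that $F_{j+1}=F_j+\lambda_jE_j$. Here $E_j=0$ is an equation of $\Sigma$, and $F_{j+1}$ and $E_j$ together involve at most $s$ variables.

In the *$K$-pebble equation game* on $\Sigma\cup\{v=1\}$, a position is a set of at most $K$ equations with a satisfying assignment of their variables. In a round, Spoiler keeps at most $K-1$ of the equations and names another. Duplicator must extend the assignment of the kept equations to satisfy the new one, and loses if she cannot.

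**Lemma 4.** *Let $\mathsf B$ be a core without bounded width. There are a prime $p$ and a constant $k_0$ with the following property. For every homogeneous system $\Sigma$ over $\mathbb F_p$ with at most three variables per equation, and every variable $v$ of $\Sigma$, there is an instance $\mathsf A$ with $O(|\Sigma|)$ elements and tuples such that:*

*(i) If $k\ge k_0$ and $v$ has a derivation of width $k-1$, then Spoiler wins the $k$-pebble game on $\mathsf A$ and $\mathsf B$.*

*(ii) If Duplicator survives $t$ rounds of the $K$-pebble equation game on $\Sigma\cup\{v=1\}$, then $\operatorname{depth}^K(\mathsf A,\mathsf B)>t$.*

The proof is given in Appendix A.

## 3 Templates of Bounded Width

Fix an instance $\mathsf A$. For $t\ge0$ let
$$D^t_x=\{a:\operatorname{rk}(x\mapsto a)>t\},$$
and let $\mathcal N^t$ consist of the constraints of $\mathsf A$ restricted to these domains. The domains shrink as $t$ grows, and $\mathcal N^t$ is invariant under polymorphisms. If some $D^t_x$ is empty, the depth is at most $t+1$. It therefore suffices to show that, if all domains stay nonempty for long enough, some $\mathcal N^t$ satisfies the hypothesis of Theorem 3.

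### 3.1 Binary Templates

The idea is to bisect a path so that recently changed variables are queried first, as in a weight-balanced search tree [18]. Let $\ell_T(x)$ be the least $s\ge0$ with $D^s_x=D^T_x$.

**Lemma 5.** *Let $\mathsf B$ be binary and $k\ge3$. Suppose that all $D^T_x$ are nonempty and $\sum_x2^{\ell_T(x)}\le2^{T-1}$. Then $\mathcal N^T$ is 1-consistent, and every closed path at a variable $x$ relates each $a\in D_x^T$ to itself.*

*Proof.* Call $2^{\ell_T(x)}$ the weight of $x$. Consider a path through variables $x_0,\dots,x_m$, where $m\ge1$ and the variables are distinct except that possibly $x_0=x_m$. Let $\eta$ be a position on $\{x_0,x_m\}$ with values in the domains of $\mathcal N^T$ and with $\operatorname{rk}(\eta)>t\ge0$. We claim that if the interior variables have total weight at most $2^{t-1}$, then the path relates $\eta(x_0)$ to $\eta(x_m)$ in $\mathcal N^T$.

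For $m=1$ this holds because $\eta$ is a partial homomorphism. For $m>1$ the interior has weight at least 1, so $t\ge1$. Choose an interior variable $x_i$ such that the interior variables on either side of it have weight at most $2^{t-2}$. Extend $\eta$ by some $x_i\mapsto c$ with rank greater than $t-1$. As $\ell_T(x_i)\le t-1$, we have $c\in D^{t-1}_{x_i}\subseteq D^T_{x_i}$. The claim follows by induction, applied to both halves with $t-1$.

With $t=T$, the claim shows that every simple closed path relates each value to itself. Paths that traverse one constraint forth and back give 1-consistency of the binary constraints. Unary constraints hold because $D^T_x\subseteq D^0_x$.

A closed path that is not simple contains a shorter closed subpath. By induction on the length, the relation of that subpath contains the identity. Deleting the subpath thus yields a shorter closed path whose relation is contained in the original one, and induction applies again. ∎

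*Proof of the upper bound in Theorem 2.* Suppose that all domains are nonempty at time $4nd$. Put
$$\Phi_T=\sum_x2^{\ell_T(x)-T}.$$
Up to time $4nd$ each variable has at most $d$ different domains. Each of them contributes less than $1+\frac12+\frac14+\dots=2$ to $\sum_{T=0}^{4nd}\Phi_T$. This sum is thus less than $2nd$, so $\Phi_T\le\frac12$ for some $T$. By Lemma 5 and Theorem 3, $\mathsf A$ has a solution. ∎

### 3.2 Templates of Arbitrary Arity

With larger arity, one domain change can affect many steps of a path. We therefore charge the cost of bisection to merges of strong components.

*Proof of Theorem 1(i).* Consider the $n2^d$ pairs $(x,X)$, where $X$ is a set of values. Say that the implication $(x,X)\to(y,Y)$ is *enforced at time $t$* if every position $\eta$ on $\{x,y\}$ with $\eta(x)\in X$ and $\eta(y)\notin Y$ has rank at most $t$. If each implication in a chain of length $m$ is enforced at time $t$, then their composition is enforced at time $t+\lceil\log_2m\rceil$. Indeed, Spoiler pebbles the middle variable and continues on a violated half.

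Let $\mathcal G_t$ be the digraph on these pairs with an arc $(x,X)\to(y,Y)$ whenever some step of $\mathcal N^t$ from $x$ to $y$ maps $X$ into $Y$. Arcs are only added as $t$ grows. Each arc of $\mathcal G_t$ is enforced at time $t+r$, because Spoiler can pebble the scope of the constraint.

We define phases. Let $t_0=0$, let $c_s$ be the number of strong components of $\mathcal G_{t_s}$, and let $c_{-1}=n2^d$. Put
$$\delta_s=c_{s-1}-c_s,\qquad u_s=t_s+r+\lceil\log_2(2\delta_s+1)\rceil,\qquad t_{s+1}=u_s+r .$$

All implications within a strong component of $\mathcal G_{t_s}$ are enforced at time $u_s$. To see this, note that such a component is a union of at most $\delta_s+1$ components of the previous phase, which are singletons if $s=0$. Any two of its vertices are therefore joined by a chain of at most $\delta_s$ arcs and $\delta_s+1$ implications within old components. By induction, all of these are enforced at time $t_s+r$.

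Suppose that the domains at times $t_s$ and $t_{s+1}$ are equal and nonempty. We verify the hypothesis of Theorem 3 for $\mathcal N^{t_s}$. Call an assignment of a constraint's scope *safe* if its rank exceeds $u_s$. Safe assignments belong to $\mathcal N^{t_s}$ and respect all implications within strong components. For $a\in D_x^{t_s}$, the position $x\mapsto a$ has rank greater than $u_s+r$, so it extends to a safe assignment of every constraint containing $x$. Thus $\mathcal N^{t_s}$ is 1-consistent, and every path can be followed from any initial value using safe assignments only.

Let $a\in D^{t_s}_x$ and let $\alpha,\beta$ be closed paths at $x$. Choose $j\ge1$ such that the relation of $\rho=(\alpha\beta)^j$ is idempotent, and put $X=\{a\}+\rho$. Then $X+\rho=X$. The successive images of $X$ along $\rho$ form a closed walk in $\mathcal G_{t_s}$, so they lie in one strong component.

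Follow $\rho$ from $a$ using safe assignments. The final value lies in $X$. Applying the implications of the component backwards, step by step, gives $a\in X$. The pair $(x,X+\alpha)$ lies in the same component, and $\operatorname{rk}(x\mapsto a)>u_s$. Hence $a\in X+\alpha=\{a\}+(\alpha\beta)^j\alpha$, as required.

If $\mathsf A$ is unsatisfiable, every phase must therefore remove a value until some domain is empty. This takes at most $N=nd$ phases. Since $\sum_s\delta_s\le n2^d$, concavity of the logarithm gives
$$t_N\le N(2r+1)+N\log_2\Big(1+\frac{2n2^d}{N}\Big)\le nd(d+2r+3).\qquad∎$$

### 3.3 A Matching Lower Bound

*Proof of the lower bound in Theorem 2.* Let $L=\lfloor n/(k+1)\rfloor$ and $m=\lfloor d/(k+1)\rfloor-2$. A value consists of a *level* in $\{0,\dots,m,\infty\}$ and a *pointer* in $\{1,\dots,k+1\}$. The variables are $x_{i,j}$ with $1\le i\le k+1$ and $j\in\mathbb Z_L$.

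One unary constraint says that $x_{1,0}$ has finite level. For all $i,i',j$, a binary constraint says: if $x_{i,j}$ has finite level and pointer $i'$, then the level of $x_{i',j-1}$ is at most that of $x_{i,j}$, and strictly smaller if $j=0$. Following the pointers from $x_{1,0}$ would give an infinite descent, so there is no solution.

Order the values lexicographically. Each binary relation is closed under lowering its second argument, and hence under the minimum. Thus arc consistency solves this template [13].

Duplicator maintains a total assignment and an unpebbled *open* variable whose level is the least in use. All constraints hold except possibly those imposed by the pointer of the open variable. Initially $x_{1,0}$ is open with level $m$, and all other levels are $\infty$.

Suppose that $x_{i,j}$ is open and Spoiler has named an element. Some $x_{i',j-1}$ is neither pebbled nor named. Duplicator sets the pointer of $x_{i,j}$ to $i'$. She gives $x_{i',j-1}$ the level of $x_{i,j}$, minus one if $j=0$, and declares it open. No level has increased, so the invariant is preserved. She then answers according to the new assignment. The least level drops once every $L$ rounds, so she survives $mL$ rounds. ∎

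## 4 The Construction

By Lemma 4, it remains to construct sparse linear systems with narrow derivations on which Duplicator survives for a long time.

**Lemma 6.** *Fix a prime $p$ and integers $k\le K\le2k-8$. For every sufficiently large power $Q$ of $p$ there is a homogeneous system $\Sigma$ over $\mathbb F_p$, with $O(Q\log Q)$ equations of at most three variables each, and a variable $v$ such that:*

*(i) $v$ has a derivation of width $k-1$.*

*(ii) Duplicator survives $Q^{2k-K-7}$ rounds of the $K$-pebble equation game on $\Sigma\cup\{v=1\}$.*

### 4.1 Overview of the Construction

Put
$$w=k-3,\qquad h=2k-K-7=2w-K-1 .$$
Then $1\le h\le w-4$ and $2w>K$. Let $\Gamma=\mathbb F_Q$ be the set of *symbols*, regarded also as a vector space over $\mathbb F_p$. A *code* is a nonempty $\mathbb F_p$-affine subspace of $\Gamma^w$. Its coordinates $0,\dots,w-1$ are called *lanes*.

A *register* consists of variables $x_{i,a}$, one for each lane $i$ and symbol $a$. For a word $c\in\Gamma^w$ we write
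$$x[c]=\sum_ix_{i,c_i}.$$
So $wQ$ variables provide $Q^w$ different forms, each of which fits under $w$ pebbles.

We join registers into a ring along which such a form can be moved. The word encodes an *address* in $U=\mathbb F_{Q^h}$, and each turn around the ring multiplies the address by a primitive element $\omega$. An entry tail forces the form with address 1 to be 0. An exit tail forces the form with a distant address to be 1. Two properties keep Spoiler from taking a shortcut. The codes have large enough distance that he can never hold two addresses at once. And whenever his pebbles spell out no address, Duplicator can change the value of the form unnoticed.

### 4.2 The Gadgets

**Segments and cables.** For a code $C$, let $C^\perp$ be the space of tuples $(\gamma_0,\dots,\gamma_{w-1})$ of affine functions $\Gamma\to\mathbb F_p$ with $\sum_i\gamma_i(c_i)=0$ for all $c\in C$. Choose a basis $\gamma^1,\dots,\gamma^m$ of this space. Then $1\le m\le w(1+\log_pQ)$.

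A *segment* for $C$ has registers $x^0,\dots,x^m$, variables $y^1,\dots,y^m$, and the equations
$$x^j_{i,a}=x^{j-1}_{i,a}+\gamma^j_i(a)\,y^j\qquad(1\le j\le m,\ 0\le i<w,\ a\in\Gamma).\tag{1}$$
A *cable* for $C$ is a series of $K+1$ segments, in which consecutive segments share an end register.

**Hubs.** A *hub* has a distinguished *blank lane* $b$ and variables $z_{i,a}$, where all the $z_{b,a}$ denote one and the same variable. An end register $x$ of a cable is *attached* to the hub by the equations
$$x_{i,a}=z_{i,a}\qquad(0\le i<w,\ a\in\Gamma).\tag{2}$$
To *blank* a word at this hub means to replace its symbol in lane $b$ by 0.

**The ring.** We choose $\Gamma$-linear forms $f_0,\dots,f_{3w-1}:U\to\Gamma$ such that

* $f_{2w+i}(u)=f_i(\omega u)$ for $0\le i<w$, and
* any $h$ among $w$ consecutive forms are linearly independent.

First choose $f_0,\dots,f_{w-1}$ one at a time, each outside the span of any $h-1$ or fewer earlier forms. This determines the last $w$ forms, and any $h$ of those are independent as well. Then choose the middle $w$ forms by the same rule, taking all forms fixed so far into account. Each choice must avoid at most $2^{3w}$ proper subspaces, which is possible for $Q>2^{3w}$. Any $w$ consecutive forms avoid the first block or the last block, so the second property holds.

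For $0\le j\le2w$, let $c^j(u)$ be the word that has the symbol $f_s(u)$ in lane $s\bmod w$, for $j\le s<j+w$. Then $c^j(u)$ and $c^{j+1}(u)$ agree outside lane $j\bmod w$, and $c^{2w}(u)=c^0(\omega u)$.

For $0\le j<2w$ we take a cable for the code $C_j=\{c^j(u):u\in U\}$ and a hub $H_j$ with blank lane $j\bmod w$. The last register of cable $j$ and the first register of cable $(j+1)\bmod2w$ are attached to $H_j$. Blanking maps the codes of both cables bijectively onto a common code, the *code of the hub*.

Words with different addresses agree in at most $h-1$ non-blank lanes. Hence any two words of the same cable or hub differ in at least
$$(w-1)-(h-1)=K+1-w\tag{3}$$
lanes.

**The tails.** Let $M=\lfloor(Q^h-1)/2\rfloor$. The *entry tail* is a cable for the one-word code $\{c^0(1)\}$, and the *exit tail* is a cable for $\{c^0(\omega^M)\}$. One end of each is attached to $H_0$. At the outer end of the entry tail we impose $x_{i,a}=0$ for all $i,a$. At the outer end of the exit tail we impose $x_{0,a}=v$ for all $a$, and $x_{i,a}=0$ for all $a$ and all $i\ne0$.

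This completes $\Sigma$. It has $O(Q\log Q)$ equations. Each of them has one lane $i$ and one symbol $a$.

**Regions.** Form a graph whose edges are the segments. Its nodes are of three kinds:

* the hubs, each together with the registers attached to it;
* the outer ends of the two tails, with $v$ belonging to the exit end;
* the registers shared by consecutive segments.

Every equation of $\Sigma\cup\{v=1\}$ belongs to exactly one node or edge. Given a set of at most $K$ pebbled equations, delete all segments that contain none of them. We call the remaining components *regions*. Different regions share no variables, and each pebbled equation lies in one region.

No region contains a whole cable. So every region is a tree with at most one hub or tail end. Its *centre* is its hub if it has one, and otherwise the cable in which it lies.

For a region and a lane $i$, let $\Gamma_i$ be the set of symbols of its pebbled equations in lane $i$. If the region has a hub, symbols in the blank lane are counted as 0. A word $c$ in the code of the centre is *visible* if, for every $i$, the symbol $c_i$ lies in the $\mathbb F_p$-affine hull of $\Gamma_i$. The hull of the empty set is empty.

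An assignment of a register of a cable *has value* $\varepsilon\in\mathbb F_p$ if every map $a\mapsto x_{i,a}$ is affine and $x[c]=\varepsilon$ for all words $c$ of that cable. A *local solution of value $\varepsilon$* for a region satisfies all equations of the region and gives all its registers the value $\varepsilon$. A local solution has value 0 if the region contains the entry end, and value 1 if it contains the exit end.

**Lemma 7.**

*(a) At most one word is visible in a region. If one is, the region contains at least $w$ pebbled equations.*

*(b) Suppose that a region has no visible word and no tail end. Then any local solution can be turned into one of any prescribed value without changing the variables of the pebbled equations.*

*(c) If the two end registers of a segment have the same value, their assignment extends to a solution of the segment in which all registers have this value.*

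*Proof.* (a) A visible word needs a pebbled equation in every lane. Two visible words need two in every lane where they differ. By (3), that makes at least $K+1$ equations.

(b) Let $C$ be the code of the centre. Write $\hat a=(1,a)\in\mathbb F_p\oplus\Gamma$ and $\hat c=(\hat c_0,\dots,\hat c_{w-1})$. Put
$$Z=\operatorname{span}\{\hat c:c\in C\},\qquad Y=\bigoplus_i\operatorname{span}\{\hat a:a\in\Gamma_i\}.$$
A vector of $Z$ has the same first coordinate in all lanes. Denote this coordinate by $\sigma$. Since $C$ is affine, the vectors of $Z$ with $\sigma=1$ are exactly the $\hat c$ with $c\in C$. Moreover, $\hat c\in Y$ exactly if $c$ is visible.

Hence $\sigma$ vanishes on $Z\cap Y$, and some linear functional equals $\sigma$ on $Z$ and vanishes on $Y$. Its components are affine functions $\Delta_i:\Gamma\to\mathbb F_p$ such that
$$\Delta_i(a)=0\ \ (a\in\Gamma_i),\qquad\sum_i\Delta_i(c_i)=1\ \ (c\in C).$$
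If the centre is a hub with blank lane $b$, replace $\Delta_b$ by the constant $\Delta_b(0)$. The second identity then also holds for the words of every attached cable, and $\Delta_b=0$ if lane $b$ carries a pebble.

For $\delta\in\mathbb F_p$, add $\delta\Delta_i(a)$ to all variables $x_{i,a}$ and $z_{i,a}$ of the region, and leave the $y^j$ unchanged. This preserves (1), (2) and the variables of the pebbled equations. It increases the value by $\delta$.

(c) The difference of the two end registers lies in $C^\perp$. Take its coordinates in the basis $\gamma^1,\dots,\gamma^m$ as the values of $y^1,\dots,y^m$, and define the inner registers by (1). ∎

### 4.3 Proof of Theorem 1

*Proof of Theorem 1(ii).* Take $p$ and $k_0$ from Lemma 4, and increase $k_0$ to at least 8. Applying Lemma 4 to the systems of Lemma 6 gives instances with $O(Q\log Q)$ elements and tuples. Spoiler wins on them with $k$ pebbles, and their depth for $K$ pebbles exceeds $Q^{2k-K-7}$. Given $n$, choose the largest power $Q$ of $p$ for which this size bound is at most $n$. Then $Q=\Omega(n/\log n)$. The first assertion of (ii) is the case $K=k$. ∎

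*Proof of Lemma 6.* (i) Let $c$ be a word of a cable. We transform $x^{j-1}[c]$ into $x^j[c]$ by adding the equations (1) for $a=c_i$, one lane after another. Each intermediate form involves $w$ register variables and possibly $y^j$. The final coefficient of $y^j$ is zero because $\gamma^j\in C^\perp$. Each step involves at most $w+2=k-1$ variables, and the same procedure works backwards. In the same way, (2) moves a form through a hub. At $H_j$ this can exchange $c^j(u)$ for $c^{j+1}(u)$.

Start by summing equations at the entry end to obtain $x[c^0(1)]$. Move this form to $H_0$, then $M$ times around the ring, and then along the exit tail. There the end equations reduce it to $v$.

(ii) Let $\Lambda$ be the graph whose vertices are the words of all cables and hubs, taken separately for each cable and hub. A word of a cable is adjacent to its blanked version at each hub to which the cable is attached.

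Since $\omega$ is primitive, the words of the ring with nonzero address form a single cycle of length $4w(Q^h-1)$. The words of the two tails are pendant vertices at distance $4wM+2$. Let $\Lambda_0(t)$ and $\Lambda_1(t)$ be the balls of radius $t$ around the entry word and the exit word. They are disjoint for $t\le2wM$, and we only consider such $t$.

The definition of visibility gives the following observation.

> $(*)$ If further equations are pebbled, a region $\mathcal R'$ becomes part of a region $\mathcal R$. If a word was visible in $\mathcal R'$, then the same word or one of its neighbours in $\Lambda$ is visible in $\mathcal R$.

Call a position *$t$-good* if every region has a local solution that agrees with the position and satisfies this condition: if a visible word lies in $\Lambda_\varepsilon(t)$, then the value is $\varepsilon$.

The empty position is $2wM$-good. Its regions are single nodes without visible words. At the exit end we set $v$ and lane 0 to 1, and we set everything else to 0.

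*Removing pebbles.* If pebbles are removed from a $t$-good position with $t\ge1$, we restrict the local solutions to the new regions. By $(*)$, the result is $(t-1)$-good.

*Adding a pebble.* Let a $t$-good position have fewer than $K$ equations, where $t\ge1$, and let Spoiler name another. Let $\mathcal R$ be the region that now contains it. Either $\mathcal R$ is one old region, or it consists of two old regions and the segment between them. All other regions are unaffected. We choose a value $\varepsilon$ and give it to each old region in $\mathcal R$ without changing the old position.

*Case 1: $\mathcal R$ contains a tail end.* Let $\varepsilon$ be 0 for the entry tail and 1 for the exit tail. An old region that contains this end has value $\varepsilon$. So does one in which the only word of the tail is visible, since that word lies in $\Lambda_\varepsilon(t)$. Any other old region in $\mathcal R$ can be given the value $\varepsilon$ by Lemma 7(b).

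*Case 2: $\mathcal R$ contains no tail end, and an old region $\mathcal R'$ in $\mathcal R$ has a visible word.* Let $\varepsilon$ be the value of $\mathcal R'$. By Lemma 7(a) and $2w>K$, a second old region has no visible word, so it can be given the value $\varepsilon$ by Lemma 7(b). By $(*)$ and Lemma 7(a), the unique word visible in $\mathcal R$ is equal or adjacent to the one visible in $\mathcal R'$. If the former lies in $\Lambda_{\varepsilon'}(t-1)$, the latter lies in $\Lambda_{\varepsilon'}(t)$, and so $\varepsilon'=\varepsilon$.

*Case 3: neither case applies.* If a word visible in $\mathcal R$ lies in $\Lambda_1(t-1)$, put $\varepsilon=1$. Otherwise put $\varepsilon=0$. By Lemma 7(b), every old region in $\mathcal R$ can be given this value.

In each case we obtain a local solution of value $\varepsilon$ on $\mathcal R$, using Lemma 7(c) if a segment has been added. Duplicator answers according to it, and the new position is $(t-1)$-good.

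Each round thus lowers $t$ by at most 2. Duplicator survives $wM\ge Q^h$ rounds. ∎

## 5 Conclusion

For a fixed finite constraint language and large $k$, the worst-case propagation depth is either $O(n)$ or $n^{k-O(1)}$, and bounded width decides which. On binary networks of bounded width the worst case is $\Theta(nd)$ for every $k\ge3$. As in [6], the lower bounds concern algorithms that perform constraint propagation.

Some finer questions are not settled here. For a template without bounded width we locate the exponent only between $k-7$ and $k-1$. For templates of bounded width and larger arity, our bound has an extra factor of order $d+r$. Finally, we have not determined which templates of bounded width have logarithmic depth.

## References

1. A. Atserias, A. Bulatov, A. Dawar. Affine systems of equations and counting infinitary logic. *Theor. Comput. Sci.* 410, 2009.
2. L. Barto. The collapse of the bounded width hierarchy. *J. Log. Comput.* 26, 2016.
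3. L. Barto, M. Kozik. Constraint satisfaction problems solvable by local consistency methods. *J. ACM* 61, 2014.
4. L. Barto, M. Kozik. Robustly solvable constraint satisfaction problems. *SIAM J. Comput.* 45, 2016.
5. C. Berkholz. On the complexity of finding narrow proofs. *FOCS* 2012.
6. C. Berkholz. The propagation depth of local consistency. *CP* 2014. arXiv:1406.4679.
7. C. Berkholz, J. Nordström. Near-optimal lower bounds on quantifier depth and Weisfeiler–Leman refinement steps. *J. ACM* 70, 2023.
8. C. Berkholz, O. Verbitsky. On the speed of constraint propagation and the time complexity of arc consistency testing. *MFCS* 2013. arXiv:1303.7077.
9. Z. Brady. Notes on CSPs and polymorphisms. arXiv:2210.07383.
10. S. F. de Rezende, N. Fleming, D. A. Janett, J. Nordström, S. Pang. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman. arXiv:2411.14267.
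11. T. Feder, M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28, 1998.
12. M. Grohe, M. Lichter, D. Neuen, P. Schweitzer. Compressing CFI graphs and lower bounds for the Weisfeiler–Leman refinements. *FOCS* 2023.
13. P. Jeavons, M. Cooper. Tractable constraints on ordered domains. *Artif. Intell.* 79, 1995.
14. M. Kozik. Weak consistency notions for all the CSPs of bounded width. *LICS* 2016. arXiv:1605.00565.
15. M. Kozik. Solving CSPs using weak local consistency. *SIAM J. Comput.* 50, 2021.
16. P. Ladkin, R. Maddux. On binary constraint problems. *J. ACM* 41, 1994.
17. B. Larose, P. Tesson. Universal algebra and hardness results for constraint satisfaction problems. *Theor. Comput. Sci.* 410, 2009.
18. K. Mehlhorn. Nearly optimal binary search trees. *Acta Inform.* 5, 1975.
19. OpenAI. Unconditional time lower bounds for Weisfeiler–Leman equivalence. Preprint, github.com/openai/math, 2026.
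20. Á. Szendrei. A survey on strictly simple algebras and minimal varieties. In *Universal Algebra and Quasigroup Theory*, Heldermann, 1992.
21. M. Valeriote. A subalgebra intersection property for congruence distributive varieties. *Canad. J. Math.* 61, 2009.
22. Y. Yoshida. Bounded-width CSPs are testable with sublinear queries in the bounded-degree model. arXiv:2612.05371.
23. Lower bounds for the Weisfeiler–Leman algorithm via implicit parity systems. arXiv:2612.37711.

## A Appendix: Proof of Lemma 4

### A.1 The Affine Quotient

Let $\mathbf B$ be the algebra of idempotent polymorphisms of $\mathsf B$. We use the following consequence of the bounded width theorem [3] and of results of Valeriote [21] and Szendrei [20]; see also [17].

**Theorem 8.** *If the core $\mathsf B$ does not have bounded width, there are a subalgebra $S$ of $\mathbf B$ and a surjective homomorphism $\pi:S\to W$ with the following properties. The algebra $W$ has at least two elements and is generated by any two distinct ones. Moreover, one of the following holds:*

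* *$W=\mathbb F_2$ and all its operations are projections.*
* *$W$ is a vector space over some $\mathbb F_p$, all its operations have the form $\sum_iL_ix_i$ with linear maps $L_i$ summing to the identity, and $x-y+z$ is among them.*

In the first case we put $p=2$. Replace $S$ by a minimal subalgebra that $\pi$ maps onto $W$. Then any $s,s'\in S$ with $\pi s\ne\pi s'$ generate $S$. The next lemma will let Spoiler handle the automorphisms of $\mathsf B$ with a single extra pebble.

**Lemma 9.** *Let $\phi$ be an automorphism of $\mathsf B$. Suppose that $s,s'\in S$ satisfy $\pi s\ne\pi s'$ and $\phi s,\phi s'\in S$. Then $\phi(S)=S$, and there is an affine bijection $\bar\phi$ of $W$ with $\pi\phi=\bar\phi\pi$ on $S$.*

*Proof.* Conjugation by $\phi$ permutes the idempotent polymorphisms, so $\phi^{-1}$ maps subalgebras to subalgebras. The subalgebra $\phi^{-1}(S)$ contains $s$ and $s'$. It therefore contains $S$, and by cardinality it equals $S$.

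By idempotence, each fibre of $\pi$ is a proper subalgebra of $S$. So is its image under $\phi^{-1}$, which must then lie within one fibre. Thus $\phi^{-1}$ induces a surjection of $W$, hence a permutation. Let $\bar\phi$ be its inverse.

If $|W|=2$, every permutation is affine. Otherwise, conjugating $x-y+z$ by $\bar\phi$ gives an operation $g=L_1x+L_2y+L_3z$ of $W$ with $g(x,y,y)=x=g(y,y,x)$. These identities force $g=x-y+z$. Hence $\bar\phi$ commutes with $x-y+z$ and is affine. ∎

### A.2 The Instance

The relation
$$R=\{(a,b,c)\in S^3:\pi a+\pi b+\pi c=0\}$$
is invariant under $\mathbf B$. Consider the power $\mathsf B^{|R|}$. Its diagonal is a copy of $\mathsf B$, which we call the *frame*. The three columns of $R$ are distinct elements outside the frame. The homomorphisms to $\mathsf B$ that fix the frame map these columns to exactly the triples in $R$. We use copies of this structure, all sharing one frame, to impose $R$ on any three elements.

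Fix a nonzero $e\in W$ and elements $\iota(\lambda)\in S$ with $\pi\iota(\lambda)=\lambda e$ for $\lambda\in\mathbb F_p$. Let $o$ be the frame element $\iota(0)$. With $R$, auxiliary elements and the frame elements $\iota(\lambda)$, we can express negation, addition and comparison with a constant.

This yields a *gadget* for each equation $E$ of $\Sigma\cup\{v=1\}$. A map on the variables of $E$ extends to a frame-fixing homomorphism of the gadget exactly if its values lie in $S$ and their images under $\pi$ satisfy $E$. Here the right-hand side 1 is read as $e$.

We connect each variable $x$ to the gadget only through $R(x,u,u')\wedge R(x^*,u,u')$, where $u,u',x^*$ are auxiliary and $x^*$ replaces $x$ in the rest of the gadget. Consequently, no tuple of a gadget contains two different variables of $\Sigma$. Also, a tuple consisting of one variable and frame elements is preserved whenever the frame is fixed and the variable has a value in $S$.

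Let $\mathsf A$ be the union of the gadgets, which share only the frame and the variables. There are finitely many types of equations, so the gadgets have bounded size. Let $k_0$ be twice the largest size, frame included.

### A.3 The Strategies

*Proof of Lemma 4(ii).* For each equation and each solution of it over $\mathbb F_p$, fix a frame-fixing homomorphism of its gadget that gives the variables their values under $\iota$.

Duplicator answers identically on the frame. She treats a pebble on an auxiliary element as a pebble on its equation, and a pebble on a variable as a pebble on some fixed equation containing it. She follows her strategy in the equation game and answers by the fixed homomorphisms.

A fully pebbled tuple that contains an auxiliary element lies in the gadget of a pebbled equation, so it is preserved. Every other tuple consists of frame elements and at most one variable, and it is preserved as well. ∎

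*Proof of Lemma 4(i).* Let $\eta$ be a position, $\sigma$ an automorphism of $\mathsf B$, and $X$ a set of variables. Call $\eta$ *$\sigma$-readable on $X$* if $\sigma\eta$ is defined on $X\cup\{o\}$ and maps this set into $S$. The *reading* of $x\in X$ is then
$$\pi\sigma\eta(x)-\pi\sigma\eta(o)\in W .$$
Say that $\eta$ *violates* a linear form $F$ if, for some $\sigma$, it is $\sigma$-readable on the variables of $F$ and $F$ is nonzero on the readings.

Suppose that Spoiler pebbles one or two entire gadgets and Duplicator does not lose. Her answers on the frame form an automorphism $\tau^{-1}$, because $\mathsf B$ is a core. The position is then $\tau$-readable on the variables of these gadgets, and the readings satisfy their equations.

Let $0=F_0,\dots,F_m=v$ be a derivation of width $k-1$. Spoiler first pebbles the gadget of $v=1$ and so obtains a position that violates $F_m$.

Now let $\eta$ violate $F_{j+1}=F_j+\lambda_jE_j$ by means of $\sigma$. Spoiler keeps $o$ and the variables of $F_{j+1}$, and he pebbles the variables of $E_j$. This takes at most $k$ pebbles. We keep the name $\eta$ for the resulting position. Some variable $x_0$ of $F_{j+1}$ has a nonzero $\sigma$-reading.

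Suppose first that there is no automorphism $\tau$ for which $\eta$ is $\tau$-readable on $x_0$ and the variables of $E_j$, with readings that satisfy $E_j=0$. Then Spoiler keeps only these variables and $o$. He pebbles the gadget of $E_j$ and one gadget containing $x_0$, and wins.

Otherwise, take such a $\tau$ and apply Lemma 9 with $\phi=\tau\sigma^{-1}$, $s=\sigma\eta(o)$ and $s'=\sigma\eta(x_0)$. It shows that $\eta$ is also $\tau$-readable on the variables of $F_{j+1}$, and that their $\tau$-readings arise from their $\sigma$-readings by one invertible linear map. So $F_{j+1}$ is nonzero on the $\tau$-readings, while $E_j$ is zero on them. Hence $\eta$ violates $F_j$.

No position violates $F_0=0$, so Spoiler wins at some stage. ∎
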